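# The Storage Needed for Structure-Preserving Padé-Type Reduction of Definite Higher-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-preserving Padé-type models of higher-order systems, including SPRIM models, are obtained by projection onto $n$ Krylov vectors, all of which are normally stored. We determine how much of this storage is necessary. We consider large Hermitian systems of order $l\ge2$ with positive definite coefficients, $m$ inputs, a nonnegative expansion point, and no deflation. Algorithms are deterministic, use exact arithmetic, and access the system through products, solves, and inner products, as Krylov methods do. With $n$ solves, at least $(1-1/l)n-1$ vectors must be stored, and $(1-1/l)n+2m+2$ suffice. Thus SPRIM needs half of its basis. For fixed $l$ and $m$ and storage for $S$ vectors, $1\ll S\ll n$, the optimal number of solves is asymptotic to $(l-1)n^2/(2lS)$. We also find the exact number of inner products required. The lower bounds for $n$ solves extend to every algorithm in this class whose error is at most a constant multiple of the projection error.

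## 1 Introduction

A reduced-order model is small, but the memory used to construct it can be large. For Hermitian first-order systems, the Lanczos process avoids this difficulty: it delivers the projected matrices while holding only a few vectors of full length. No such procedure is known for the structure-preserving projection of general Hermitian systems of higher order.

Freund [5] showed that projection onto a suitably partitioned Krylov basis preserves higher-order form. For Hermitian systems and real expansion points, $j$ block steps match $2j$ moments; a special case goes back to Su and Craig [15]. The version for RCL circuits is the SPRIM algorithm. In the final section of [5], Freund asks for the best way to construct the basis, and points out that the approach has to store every vector used in the projection.

Later work removed the overhead caused by linearization. The structure of the Krylov subspaces is described in [6]. The SOAR [1], quadratic Arnoldi [10], TOAR [9], and compact rational Krylov [16] methods represent them by about $n$ vectors of the original length, instead of $ln$. A further construction of second-order models is given in [7]. To our knowledge, no method for general Hermitian coefficients has obtained the same projected model from a fixed fraction of these $n$ vectors without additional solves, and no lower bound has been proved.

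The closest negative result is the Faber–Manteuffel theorem [4, 8]. It concerns short recurrences for orthogonal Krylov bases, and does not restrict algorithms that never form such a basis. Bounds on matrix-vector complexity, such as [3, 11], count applications of the operator and leave storage unrestricted.

In this paper, we show that the fraction of the basis that must be stored in one pass is $1-1/l$. This holds for the definite systems of Section 2 and the algorithms of Section 3. We also obtain the leading term of the trade-off between solves and storage when storage is scarce, and the exact number of inner products. For a real second-order system with one input, that number is $n(n+5)/2$, although the reduced transfer function is described by $4n-1$ coefficients.

Several ingredients have precedents. Our adversary argument follows the tradition of Rabin [13], who counted scalar products for linear equations, and Nemirovsky [11]. Obtaining convexity from direct sums is standard in noncommutative moment problems; see [2]. Representing a Krylov basis by fewer vectors is the idea behind the short representations used for Hermitian linear systems in [12]. For the trade-off, we also use ordinary checkpointing.

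Section 2 introduces the reduced-order models and proves a rigidity property of their transfer functions. Section 3 specifies the algorithms, and Section 4 counts the information available to them. The lower bounds are proved in Section 5, and the matching algorithm is given in Section 6. Section 7 lists what remains open.

We use the following notation. The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $d\in\{1,2\}$ is its real dimension. The conjugate transpose of $M$ is $M^H$, and $M\succ0$ means that $M$ is Hermitian positive definite. The integers $l\ge2$ and $m,j\ge1$ are given, and $n:=mj$. We set

$$
\nu(t):=\begin{cases}(l-1)\,t(t+1)/2+(m+1)t,&\mathbb K=\mathbb R,\\ (l-1)\,t^2+2mt,&\mathbb K=\mathbb C.\end{cases}
$$

In both cases,

$$
\nu(t)-\nu(t-1)=l+1+d\bigl((l-1)(t-1)+m-1\bigr). \tag{1}
$$

The real vector space of tuples consisting of $l+1$ Hermitian $n\times n$ matrices and one $n\times m$ matrix has dimension $\nu(n)+dn^2$.

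## 2 Definite systems and their projections

In this section, we recall the models of [5] and establish two facts about systems of dimension $n$.

### 2.1 The Padé-type model

A *definite system* of dimension $N$ is a tuple $\Sigma=(P_0,\dots,P_l,B)$ with $P_i\in\mathbb K^{N\times N}$, $P_i\succ0$, and $B\in\mathbb K^{N\times m}$. Its transfer function is

$$
H(s)=B^HX(s),\qquad X(s):=P(s)^{-1}B,\qquad P(s):=\sum_{i=0}^l s^iP_i .
$$

Fix $s_0\ge0$, and expand

$$
P(s)=\sum_{i=0}^l(s-s_0)^iQ_i,\qquad X(s)=\sum_{a\ge0}(s-s_0)^aX_a .
$$

The matrices $Q_i$ are Hermitian. With $X_a:=0$ for $a<0$, we have

$$
Q_0X_0=B,\qquad \sum_{i=0}^lQ_iX_{a-i}=0\quad(a\ge1). \tag{2}
$$

Let $V:=[X_0\ \cdots\ X_{j-1}]$. We call $\Sigma$ *admissible* if $V$ has rank $n$, so that no deflation occurs. The *projected model* is then the definite system

$$
(V^HP_0V,\dots,V^HP_lV,\;V^HB), \tag{3}
$$

and we denote its transfer function by $H_n$.

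The block-Krylov subspace of the companion form is spanned by the first $j$ Taylor coefficients of the stacked matrix $(X,sX,\dots,s^{l-1}X)$. Hence (3) is the structure-preserving model of [5], up to a change of basis.

### 2.2 Special second-order systems

Let $l=2$, $s_0>0$, and $P_0=FL^{-1}F^H$ with $L\succ0$. The special second-order system used for RCL circuits in [5] has the transfer function

$$
B^H\bigl(sP_2+P_1+s^{-1}P_0\bigr)^{-1}B=sH(s).
$$

Its first-order state has the two blocks $sX(s)$ and $L^{-1}F^HX(s)$. The two projection matrices of SPRIM can therefore be taken to be $V$ and $L^{-1}F^HV$. The projections of $F$ and $L$ then both equal $V^HP_0V$, and the SPRIM transfer function is $sH_n(s)$. All our statements for $l=2$ thus apply to SPRIM models of definite systems.

### 2.3 A rigidity property

Let $(G_0,\dots,G_l,\beta)$ be a definite system of dimension $n$, and put $G(s):=\sum s^iG_i$ and $u(s):=G(s)^{-1}\beta$. We call the system *controllable* if no nonzero row polynomial $c(s)$ of degree less than $l$ satisfies $c(s)u(s)\equiv0$.

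This property is invariant under changes of basis. It is also an open condition, because it asserts the linear independence of $ln$ functions, which is certified by finitely many of their values.

**Lemma 1.** *There is an admissible controllable system $\Sigma_*$ of dimension $n$.*

*Proof.* Take $G(s)=\operatorname{diag}((s+1)^l,\dots,(s+n)^l)$, and let the first column of $\beta$ consist of ones. Uniqueness of partial fractions shows that this system is controllable. So the controllable systems form a nonempty open set.

For $N=n$, the determinant of $V$ is a rational function of the real parameters of the Hermitian matrices $P_i$ and of $B$. Let $\Lambda$ be diagonal with $j$ distinct real entries, and take

$$
P(s)=I-(s-s_0)\Lambda\otimes I_m,\qquad B=(1,\dots,1)^T\otimes I_m .
$$

Then $V$ is a nonsingular block Vandermonde matrix. Thus $\det V$ is not the zero function, and it cannot vanish on a nonempty open set. ∎

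Many systems share the same transfer function. The next lemma shows that such a family contains no line segment through a controllable definite system.

**Lemma 2.** *Let $(G_0,\dots,G_l,\beta)$ be definite and controllable, and let $\Delta_0,\dots,\Delta_l$ be Hermitian. Suppose that the transfer function of*

$$
(G_0+\varepsilon\Delta_0,\dots,G_l+\varepsilon\Delta_l,\;\beta+\varepsilon\gamma)
$$

*is the same for all real $\varepsilon$ near $0$. Then $\gamma=0$ and $\Delta_0=\dots=\Delta_l=0$.*

*Proof.* Put $\Delta(s):=\sum s^i\Delta_i$ and $\rho:=\gamma-\Delta u$, and fix $s>0$. Since $\beta+\varepsilon\gamma=(G+\varepsilon\Delta)u+\varepsilon\rho$, the perturbed transfer function at $s$ equals

$$
u^H(G+\varepsilon\Delta)u+\varepsilon(u^H\rho+\rho^Hu)+\varepsilon^2\rho^H(G+\varepsilon\Delta)^{-1}\rho .
$$

Its coefficient of $\varepsilon^2$ is $\rho^HG^{-1}\rho$. As $G(s)\succ0$, we obtain $\rho=0$, that is, $\Delta u=\gamma$. The coefficient of $\varepsilon$ is now $u^H\gamma$. Hence $\gamma^Hu(s)=0$ for all $s>0$, and controllability gives $\gamma=0$. Thus $\Delta u\equiv0$.

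Let $C:=\Delta_lG_l^{-1}$. The polynomial $\Delta-CG$ has degree less than $l$, and

$$
(\Delta-CG)u=-C\beta .
$$

The left side tends to zero as $s\to\infty$, because $u(s)=O(s^{-l})$. Both sides therefore vanish, and controllability gives $\Delta=CG$.

For $s>0$, taking adjoints yields $\Delta=GC^H$, so $C^Hu=G^{-1}\Delta u=0$. By controllability, $C=0$, and hence $\Delta=0$. ∎

## 3 The model of computation

In this section, we define the algorithms to which our bounds apply.

### 3.1 Algorithms

An algorithm has $S$ registers, each of which holds one vector in $\mathbb K^N$. A vector is either a *state* or a *load*, such as a vector of voltages or of currents. The registers are initially empty. The instructions are as follows.

1. Fetch a column of $B$. The result is a load.
2. Form a linear combination of stored vectors of one kind. The result is of the same kind.
3. Multiply a stored state by a real linear combination of the $P_i$. The result is a load.
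4. *Solve* $P_cv=f$ for a stored load $f$. Here $P_c:=\sum c_iP_i$, with weights $c_i\ge0$ that are not all zero. The result $v$ is a state.
5. *Measure* $\operatorname{Re}(x^Hf)$ for a stored state $x$ and a stored load $f$.

A resulting vector may overwrite any register. A real inner product is one measurement, and a general complex inner product is two.

The algorithm may also inspect the entries of its states free of charge. In particular, Euclidean inner products of states are not counted. It learns about loads only by measurements, and vectors enter registers only through instructions 1–4.

Scalar memory, scalar computation, and the use of instructions 1–3 are unlimited. Each instruction and its coefficients may depend on $N$ and, in an arbitrary deterministic way, on all earlier observations. Arithmetic is exact. A *$(k,S)$-algorithm* has $S$ registers and halts after at most $k$ solves on every admissible input of dimension $N$.

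The shift-and-invert Arnoldi process for the companion form, SOAR, and TOAR, each followed by projection, fit this description. The model also permits changing shifts, restarting, and recomputing vectors. It does not include auxiliary vectors supplied from outside, such as random sketching vectors.

### 3.2 Expressions and forms

An *expression* is a finite composition of instructions 1–4 with fixed coefficients. It assigns a vector to every definite system with $m$ inputs, of any dimension. We identify expressions that define the same function. State expressions and load expressions form two vector spaces over $\mathbb K$, and each $P_c$ is a bijection from the first onto the second.

For a space $U$ of state expressions and a space $D$ of load expressions, let $[U,D]$ be the real span of the functions

$$
\Sigma\mapsto\operatorname{Re}\bigl(x(\Sigma)^Hf(\Sigma)\bigr),\qquad x\in U,\ f\in D .
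$$

We call the elements of these spaces *forms*. Inside brackets, a vector or matrix stands for its column span. Hermitian symmetry gives

$$
[U,P_iU']=[U',P_iU], \tag{4}
$$

and the same holds with $P_c$ in place of $P_i$. Define

$$
\mathcal L(U):=\operatorname{span}B+\sum_{i=0}^lP_iU,\qquad \mathcal F(U):=[U,\mathcal L(U)] .
$$

If $W$ is a basis of $U$, then $\mathcal F(U)$ is spanned by the real and imaginary parts of the entries of $W^HP_iW$ and $W^HB$.

We call $U$ *generated* if it is obtained from $\{0\}$ by finitely many steps

$$
U'\ \longmapsto\ U'+\mathbb Kv,\qquad\text{where }P_cv\in\mathcal L(U')\text{ for some weights }c. \tag{5}
$$

A sum of two generated spaces is generated. By (2), the space $\mathcal V$ spanned by the columns of $V$, regarded as expressions, is generated.

Once the coefficients chosen in a particular run are fixed, every vector of that run is an expression. The results of its solves span a generated space $U$. Its states lie in $U$, and its loads lie in $\mathcal L(U)$. We write $\mathcal M$ for the span of the forms measured in the run. The run makes at least $\dim\mathcal M$ measurements.

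## 4 Counting forms

In this section, we count the forms in the projected model and the forms that a run can reach.

### 4.1 The forms of a generated space

**Proposition 1.** *If $U$ is generated and has dimension $t$, then $\dim\mathcal F(U)\le\nu(t)$. Moreover, $\dim\mathcal F(\mathcal V)=\nu(n)$.*

*Proof.* We may omit steps (5) that do not enlarge the space. Each remaining step increases $\dim\mathcal L$ by at most $l$, since a nontrivial combination of $P_0v,\dots,P_lv$ is already present.

Consider the last step, $U=U'+\mathbb Kv$. The space $\mathcal L(U')$ has dimension at most $m+l(t-1)$ and contains the $t$-dimensional space $P_cU$. Thus

$$
\mathcal L(U')=P_cU\oplus Z,\qquad \dim Z\le(l-1)(t-1)+m-1 .
$$

By (4),

$$
\mathcal F(U)=\mathcal F(U')+[v,\mathcal L(U')]+\operatorname{span}_{\mathbb R}\{v^HP_iv:0\le i\le l\}.
$$

Now $[v,P_cU']=[U',P_cv]$ lies in the first summand, and $[v,P_cv]$ lies in the third. We may therefore replace the second summand by $[v,Z]$. The dimension increases by at most $d\dim Z+l+1$, and the first claim follows from (1) by induction.

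For the second claim, consider systems of dimension $n$ near $\Sigma_*$. They form an open set of real dimension $\nu(n)+dn^2$. Map each of them to the pair consisting of $V$ and the values of a basis of $\mathcal F(\mathcal V)$. This smooth map has a smooth left inverse: the values determine (3) linearly, and $V^{-1}$ then recovers the system. Hence

$$
\nu(n)+dn^2\le dn^2+\dim\mathcal F(\mathcal V).
$$

Since $\dim\mathcal V=n$ by Lemma 1, the first claim gives equality. ∎

### 4.2 The effect of limited storage

There are $l+1$ coefficient matrices, but a solve yields only $l$ new inner products per stored state. The remaining one is fixed by the equation that was solved.

**Proposition 2.** *For every run of a $(k,S)$-algorithm on an admissible input and every integer $0\le t\le k$,*

$$
\dim\mathcal M\le\nu(t)+(k-t)\,d\,(lS+m+1). \tag{6}
$$

*Proof.* At any moment, let $U$ and $D$ be the spans of the stored state and load expressions. Every form that can be measured at that moment lies in

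$$
\mathcal A:=[U,D+\mathcal L(U)] .
$$

Instructions other than solves enlarge neither $U$ nor $D+\mathcal L(U)$, and overwriting cannot enlarge them either.

Consider a solve $P_cv=f$ with $f\in D$. By (4), the new space $\mathcal A$ is contained in the sum of the old one and

$$
[v,D]+[v,B]+\sum_{i=0}^l[v,P_iU]+\operatorname{span}_{\mathbb R}\{v^HP_iv:0\le i\le l\}.
$$

Choose an index $i$ with $c_i\ne0$, and replace $P_i$ by $P_c$ in this expression. This does not change the sum. The two resulting terms are redundant, because $[v,P_cU]=[U,f]$ lies in the old space and $v^HP_cv\in[v,D]$.

At least one register holds a load before the solve. Hence the number of new dimensions is at most

$$
d(\dim D+m+l\dim U)+l\le d\bigl(1+m+l(S-1)\bigr)+l\le d(lS+m+1).
$$

Finally, all spaces $\mathcal A$ that occur before solve number $t+1$ lie in $\mathcal F(U_t)$ for one generated space $U_t$ of dimension at most $t$. By Proposition 1, their sum has dimension at most $\nu(t)$. Adding the contributions of at most $k-t$ further solves gives (6). ∎

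## 5 Lower bounds

An algorithm that computes only $H_n$ need not output the matrices (3). In this section, we show that it must nevertheless measure enough to determine them.

### 5.1 Systems with prescribed measurements

For a finite-dimensional space $E$ of forms, let $\mathcal C(E)\subset E^*$ be the set of evaluation functionals $\varphi\mapsto\varphi(\Sigma)$. Here $\Sigma$ ranges over definite systems of all dimensions.

**Lemma 3.** *The set $\mathcal C(E)$ is a convex cone with nonempty interior. If $E\subset E'$, then every interior point of $\mathcal C(E)$ extends to an interior point of $\mathcal C(E')$.*

*Proof.* Given two systems, take the direct sums of their coefficient matrices and stack their input matrices. The values of expressions are stacked, so the values of forms add. Replacing $B$ by $\sqrt\alpha\,B$, $\alpha\ge0$, multiplies every form by $\alpha$. Thus $\mathcal C(E)$ is a convex cone. It spans $E^*$, because a form that vanishes on all systems is zero. Its interior is therefore nonempty.

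Restriction maps $\mathcal C(E')$ onto $\mathcal C(E)$. A linear map sends the relative interior of a finite-dimensional convex set onto the relative interior of its image [14, Theorem 6.6]. This proves the second claim. ∎

**Lemma 4.** *Let $U$ be generated, with basis $W=[w_1\ \cdots\ w_r]$, and let $N\ge r$. Every interior point $y$ of $\mathcal C(\mathcal F(U))$ is the evaluation functional of a definite system $\Sigma_y$ of dimension $N$ on which $w_1,\dots,w_r$ evaluate to the first $r$ unit vectors.*

*Proof.* Let $\Sigma$ be any system that realizes $y$. For $0\ne x\in U$, the form $x^HP_0x$ is nonzero and is nonnegative on the cone. It is therefore positive at $y$, so $W(\Sigma)$ has rank $r$.

Evaluate $G_i:=W^HP_iW$ and $\beta:=W^HB$ at $\Sigma$. Let $\Sigma_y$ have the coefficients $G_i\oplus I_{N-r}$ and the input matrix $\beta$, padded with zero rows.

We claim that the expression $W\xi$ evaluates on $\Sigma_y$ to $\xi$, padded with zeros. We use induction over the steps (5). Such a step has the form

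$$
P_cW\xi=B\eta+\sum_iP_iW\xi_i,
$$

where the claim is known for the expressions $W\xi_i$. Evaluating at $\Sigma$ and multiplying by $W^H$ gives

$$
\sum_ic_iG_i\xi=\beta\eta+\sum_iG_i\xi_i .
$$

This is the equation that defines the value of $W\xi$ on $\Sigma_y$, which proves the claim. It follows that $W^HP_iW$ and $W^HB$ have the same values on $\Sigma_y$ as on $\Sigma$. ∎

### 5.2 Computing the Padé-type model

**Theorem 1.** *Let $N\ge k+n$. Suppose that a $(k,S)$-algorithm returns $H_n$ for every admissible system of dimension $N$. Then the following statements hold.*

*(a) On some admissible input, it makes at least $\nu(n)$ measurements.*

*(b) We have $k\ge n$ and, for every integer $0\le t\le n$,*

$$
k\ge t+\frac{(l-1)(n^2-t^2)}{2(lS+m+1)} . \tag{7}
$$

*(c) If $k=n$, then*

$$
S\ge\Bigl(1-\frac1l\Bigr)n-1 . \tag{8}
$$

*Proof.* We construct a run for which $\mathcal F(\mathcal V)\subset\mathcal M$.

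A point of $\mathcal F(\mathcal V)^*$ specifies the matrices (3) linearly. At the point given by $\Sigma_*$, these matrices form a definite controllable system. Both properties are open, and the interior of $\mathcal C(\mathcal F(\mathcal V))$ is dense in that cone. So we can choose an interior point $y_0$ with both properties.

We simulate the algorithm on expressions. Let $U$ be the span of the results of the solves made so far. Let $w_1,w_2,\dots$ be those results that enlarged $U$, in their order of appearance. We maintain an interior point $y$ of $\mathcal C(\mathcal F(U+\mathcal V))$. Initially $y=y_0$, and after each solve we extend $y$ by Lemma 3. A measurement of the form $\varphi$ is answered by $y(\varphi)$. Inspections of states are answered as if $w_i$ were the $i$-th unit vector.

At any stage with at most $k$ solves, extend the $w_i$ to a basis of $U+\mathcal V$. This basis has at most $k+n\le N$ elements. Lemma 4 assigns an admissible system $\Sigma_{y'}$ of dimension $N$ to every interior point $y'$. If $y'$ agrees with $y$ on the forms measured so far, the run on $\Sigma_{y'}$ agrees with the simulation up to that stage.

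Taking $y'=y$ shows that the simulation never requests solve number $k+1$. After the last solve, $y$ is fixed and the simulation is the run on $\Sigma_y$. It therefore halts.

Suppose that $\mathcal F(\mathcal V)\not\subset\mathcal M$ at the end. Choose $z\in\mathcal F(U+\mathcal V)^*$ that vanishes on $\mathcal M$ but not on $\mathcal F(\mathcal V)$. For small $|\varepsilon|$, all systems $\Sigma_{y+\varepsilon z}$ produce the same run, and hence have the same function $H_n$. Their projected models form a nonconstant line segment through the controllable system specified by $y_0$. This contradicts Lemma 2.

Thus $\dim\mathcal M\ge\nu(n)$ by Proposition 1, which proves (a). Taking $t=k$ in (6) gives $k\ge n$. Inequality (7) follows from (6) and

$$
\nu(n)-\nu(t)\ge d(l-1)(n^2-t^2)/2 .
$$

Finally, let $k=n$, and take $t=n-1$ in (6). By (1),

$$
lS+m+1\ge\frac{l+1}{d}+(l-1)(n-1)+m-1 .
$$

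Since $(l+1)/d\ge1$, we obtain $lS\ge(l-1)n-l$. This is (8). ∎

A few additional solves do not change the fraction in (8). Suppose that $l$ and $m$ are fixed and $k=(1+o(1))n$. Taking $t=\lfloor(1-\delta)n\rfloor$ in (7), and letting first $n\to\infty$ and then $\delta\to0$, gives $S\ge(1-1/l-o(1))n$.

### 5.3 Other projections

The bounds cannot be avoided by projecting onto another subspace with the same moment guarantee.

**Corollary 1.** *Let $N\ge k+n$. Suppose that, for every admissible system of dimension $N$, a $(k,S)$-algorithm returns matrices $W^HP_iW$ and $W^HB$ whose transfer function satisfies*

$$
H_W(s)=H(s)+O\bigl((s-s_0)^{2j}\bigr).
$$

*Here $W$ is any matrix of full column rank; it may depend on the input and need not be computed. Then (a)–(c) of Theorem 1 hold.*

*Proof.* Put $Y(s):=(W^HP(s)W)^{-1}W^HB$ and $R(s):=X(s)-WY(s)$. For real $s$ near $s_0$, we have $W^HP(s)R(s)=0$, and so

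$$
H(s)-H_W(s)=R(s)^HP(s)R(s).
$$

Since $P(s_0)\succ0$, it follows that $R(s)=O((s-s_0)^j)$. Thus $V=WT$, where $T$ consists of the first $j$ Taylor coefficients of $Y$. The output determines $T$. It therefore determines (3) and $H_n$ by scalar computations alone, and Theorem 1 applies. ∎

### 5.4 Methods that are not projections

We now allow the output to be any rational function $\widetilde H$. Suppose that, on all admissible inputs, its maximum error on some positive interval is at most a constant multiple of that of $H_n$. Then $\widetilde H=H$ whenever $H_n=H$. This consequence alone implies a lower bound.

**Theorem 2.** *Let $N\ge n$. Suppose that a $(k,S)$-algorithm returns $H$ for every admissible system of dimension $N$ with $H_n=H$. Then on some such system,*

$$
\dim\mathcal M\ge\nu(n)-dn(k-n). \tag{9}
$$

*If $k=n$, the algorithm therefore needs $\nu(n)$ measurements and satisfies (8). If $k\le\bigl((l+1)/2-\delta\bigr)n$ with $\delta>0$, it needs at least $d\delta n^2$ measurements, and $lS+m+1\ge2\delta n/(l+1)$.*

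*Proof.* Pad $\Sigma_*$ to dimension $N$ by identity blocks in the $P_i$ and zero rows in $B$, and run the algorithm on this system. All vectors of the run are supported in the first $n$ coordinates.

Consider perturbations $(\Delta_0,\dots,\Delta_l,\gamma)$ of $\Sigma_*$ with Hermitian $\Delta_i$. They form a real space of dimension $\nu(n)+dn^2$. Freeze the coefficients of the run and the numerical values of all its states. Each load then becomes an affine function of the perturbation.

The requirement that a solve equation remain valid imposes at most $dn$ homogeneous real linear conditions on the perturbation. Select measurements whose forms are a basis of $\mathcal M$. The requirement that their values remain unchanged imposes one such condition each.

If (9) fails, these conditions have a nonzero solution. Perturb $\Sigma_*$ by a small real multiple of it. By induction over the instructions, every state expression of the run keeps its value. So do the selected forms, and hence all forms in $\mathcal M$. The run and its output are therefore unchanged.

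The perturbed system is admissible. It satisfies $H_n=H$, since $V$ spans the first $n$ coordinates. Its transfer function must thus equal that of $\Sigma_*$, contrary to Lemma 2. This proves (9).

For $k=n$, the bound (8) follows as in Theorem 1. For the last statement, use $\nu(n)\ge d(l-1)n^2/2$ in (9), and then apply (6) with $t=0$. ∎

Some restriction on $k$ is necessary in Theorem 2. If $m=1$ and $H_n=H$, then $H$ is strictly proper of degree at most $ln$, so $2ln$ moments determine it. By (2), these can be computed with $2ln$ solves and $l+3$ registers.

## 6 An algorithm that discards every $l$-th block

In this section, we attain the bounds of Theorem 1. The discarded vectors are not needed again in a single pass, because their inner products can be recovered from those of their neighbors.

### 6.1 Recovering the missing inner products

Set

$$
\Gamma^{(i)}_{a,b}:=X_a^HQ_iX_b,\qquad 0\le i\le l,\quad a,b<j .
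$$

These blocks vanish if $a$ or $b$ is negative, and $\Gamma^{(i)}_{b,a}=(\Gamma^{(i)}_{a,b})^H$. Together with the blocks $X_b^HB$, they determine (3), since the $P_i$ are known linear combinations of the $Q_i$.

Call an index $a\ge0$ *retained* if it is not a multiple of $l$.

**Proposition 3.** *All blocks $\Gamma^{(i)}_{a,b}$ can be computed, by additions, sign changes, and conjugate transpositions, from those with $0\le a\le b<j$ for which $a$ is retained or $a>b-l$.*

*Proof.* We use induction on $b$. Suppose that all blocks with both indices less than $b$ are known. The missing blocks in column $b$ have $0\le a\le b-l$ with $l\mid a$. In particular, none is missing for $b<l$.

Let $b\ge l$. The recurrence (2) at index $b$ gives

$$
\Gamma^{(0)}_{a,b}=-\sum_{i=1}^l\Gamma^{(i)}_{a,b-i},\qquad 0\le a<b. \tag{10}
$$

The block $\Gamma^{(0)}_{b,b}$ is given, so $\Gamma^{(0)}_{a,b}$ is now known for all $a\le b$.

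Next let $0\le a\le b-l$ with $l\mid a$, and let $1\le i\le l$. Take the adjoint of (2) at index $a+i$, and multiply by $X_b$. This gives

$$
\Gamma^{(i)}_{a,b}=-\sum_{\substack{0\le e\le l\\ e\ne i}}\Gamma^{(e)}_{a+i-e,\,b}. \tag{11}
$$

Each row index on the right is at most $b$. It differs from $a$ by a nonzero number between $1-l$ and $l$. It is therefore negative or retained, unless $i=l$ and $e=0$. That remaining term is $\Gamma^{(0)}_{a+l,b}$, which is already known. ∎

### 6.2 The algorithm

**Algorithm 1** (projection with a partial basis).

- Input: an admissible system and an integer $r\ge1$.
- For each $p=0,1,\dots$ with $plr<j$, make one pass over $b=plr,\dots,j-1$, as follows.
  - Compute $X_b$ from the preceding $l$ blocks by (2). For $p\ge1$, start from the checkpoint saved in the previous pass.
  - If $b$ is retained and $b<(p+1)lr$, keep $X_b$ until the end of the pass.
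  - Measure $\Gamma^{(i)}_{a,b}$, $0\le i\le l$, for all blocks $X_a$ kept so far in this pass.
  - If $p=0$, also measure $X_b^HB$ and the blocks $\Gamma^{(i)}_{a,b}$ with $b-l<a\le b$.
  - If $b=(p+1)lr-1$ and another pass follows, save the last $l$ blocks as a checkpoint.
  - Release each block that is not kept, not in the new checkpoint, and not among the last $l$ blocks.
- Compute the remaining blocks by (10) and (11).
- Output: the projected model (3).

We omit every measurement whose form is a linear combination of forms measured earlier. The list of forms, and hence these linear relations, do not depend on the input.

**Theorem 3.** *For every admissible system, Algorithm 1 computes (3) with $\nu(n)$ measurements. For $r=\lceil j/l\rceil$, it uses $n$ solves and*

$$
S\le\Bigl(1-\frac1l\Bigr)n+2m+2 \tag{12}
$$

*registers. For every $r\ge1$, its numbers of registers and solves satisfy*

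$$
S\le m\bigl((l-1)r+2l+1\bigr)+2,\qquad k\le\frac{n^2}{2mlr}+n . \tag{13}
$$

*Proof.* A block with retained row index $a$ and $b\ge a$ is obtained in pass $\lfloor a/(lr)\rfloor$. The other data required by Proposition 3 are obtained in the first pass. Hence the output is correct. The measured forms are independent, lie in $\mathcal F(\mathcal V)$, and span it. By Proposition 1, their number is $\nu(n)$.

Right-hand sides and products are formed one column at a time, so two registers suffice for loads.

If $r=\lceil j/l\rceil$, there is a single pass with $mj=n$ solves. The number of retained indices is $j-\lceil j/l\rceil\le(1-1/l)j$. Among the indices $b-l,\dots,b$, at most two are multiples of $l$. This proves (12).

In general, we store at most $(l-1)r$ kept blocks, $l+1$ blocks for the recurrence, and $l$ blocks for the checkpoint. The number of solves is

$$
\sum_{p\ge0}\max\{n-pmlr,0\}\le n+\int_0^\infty\max\{n-xmlr,0\}\,dx=n+\frac{n^2}{2mlr}.
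$$

This proves (13). ∎

The bounds (8) and (12) differ by $2m+3$ registers, independently of $n$ and $l$. The leading constants also agree when storage is scarce.

**Corollary 2.** *Let $k_*(n,S)$ be the least $k$ such that, for every $N$, some $(k,S)$-algorithm returns $H_n$ for all admissible systems of dimension $N$. If $l$ and $m$ are fixed, $S\to\infty$, and $S/n\to0$, then*

$$
k_*(n,S)=(1+o(1))\,\frac{l-1}{2l}\,\frac{n^2}{S}.
$$

*Proof.* The lower bound is (7) with $t=0$. For the upper bound, choose the largest $r$ for which the register count in (13) is at most $S$. Then $mlr\sim lS/(l-1)$, and the additional term $n$ in (13) is $o(n^2/S)$. ∎

### 6.3 The second-order case

For $l=2$, the algorithm retains $X_1,X_3,X_5,\dots$. For even $a$ with $0\le a\le b-2$, the recovery formulas are

$$
\begin{aligned}
\Gamma^{(0)}_{a,b}&=-\Gamma^{(1)}_{a,b-1}-\Gamma^{(2)}_{a,b-2},\\
\Gamma^{(1)}_{a,b}&=-\Gamma^{(0)}_{a+1,b}-\Gamma^{(2)}_{a-1,b},\\
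\Gamma^{(2)}_{a,b}&=-\Gamma^{(0)}_{a+2,b}-\Gamma^{(1)}_{a+1,b}.
\end{aligned}
$$

As an illustration, take $m=2$ and $n=120$, the sizes in the first example of [5]. For the class of real admissible systems of large dimension, the least number of registers that permits $120$ solves lies between $59$ and $66$. The optimal worst-case number of measurements is $7620$.

## 7 Concluding remarks

For definite systems and the algorithms of Section 3, the one-pass storage of the projection in [5] can be reduced by the factor $1-1/l$, and asymptotically by no more. In particular, for second-order systems one half of the basis can be discarded, but no Lanczos-like procedure computes the SPRIM model with $O(n)$ solves and a bounded number of vectors.

The lower bounds are worst-case statements about exact computation, and the systems used to prove them need not be sparse. They do not exclude savings for special classes, such as proportionally damped systems. They also do not cover approximations based on random sketches, or models that merely match $2j$ moments without being projections or having the exactness property of Theorem 2.

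Algorithm 1 produces the reduced matrices. Reconstructing a state of the original system requires the discarded vectors, and hence another pass. The algorithm also uses the moment basis, which can be very ill conditioned, and we make no claim about its numerical stability. Whether a stable method can attain the same storage fraction is open.

Two quantitative questions remain as well. When $S/n$ tends to a constant strictly between $0$ and $1-1/l$, our bounds determine the optimal number of solves only up to a constant factor. We also do not know whether the quadratic bound of Theorem 2 persists beyond $(l+1)n/2$ solves.
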